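# On the Length of Primal-Proximal Runs in Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite feasible set, the exact proximal algorithm stops after finitely many iterations. We ask how many, when the objective is linear, the feasible set is a subset of $\{0,\dots,N\}^n$, and $n$ is fixed. The usual descent argument gives the bound $nN^2$.

We prove that the worst case has order $N$, $N^{4/3}$, $N^{5/3}$ for $n=1,2,3$, and order $N^{2-2^{1-n}}$ for every $n\geqslant4$, up to factors depending on $n$ only. For sets consisting of all the integer solutions of $O(n)$ linear inequalities we do not determine the exponent, but we show that it also tends to 2 exponentially fast with $n$.

**Key words.** Proximal algorithm, integer programming, worst-case complexity

## 1. Introduction, Motivation

This paper originates in the study by Daniilidis and Lemaréchal [6] of a heuristic for discrete optimization, derived from the convexification procedure of Bertsekas [4]. We consider the problem

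$$\min b^\top x\,,\quad x\in F\subset\{0,\dots,N\}^n\,.\tag{1.1}$$

For a given $r>0$, the conceptual form of the heuristic [6, Algorithm 2.3] computes

$$y_{k+1}\in\operatorname{Argmin}\{b^\top x+r\|x-y_k\|^2: x\in F\}\tag{1.2}$$

and stops when $y_{k+1}=y_k$. An iteration with $y_{k+1}\neq y_k$ will be called a *move*. We take $y_0\in F$; an infeasible start adds only one move.

It is proved in [6, Theorem 2.4] that the number of moves is finite. Our aim is to find how large it can be.

### 1.1. The General Idea: Paying for Moves with Height

The data $b$ and $r$ act only through the linear form

$$h(x):=-b^\top x/r\,,$$

which we call the *height*. A move by a vector $d$ must gain a height of at least $\|d\|^2$, and at most $nN^2$ can be gained after the first move. A long run must therefore consist mostly of short moves gaining little height.

For a linear $h$, this is an arithmetical requirement. If $n$ independent short integer vectors have small heights, then $h$ has a small norm and varies little over the box. Cheap moves must therefore stay in a subspace. They soon lead out of the box, and longer moves are needed to bring the run back. One may think of an odometer in which resetting a digit of range $a$ costs $a^2$. The best ranges turn out to be $s,s^2,s^4,\dots$, and this produces the term $2^{1-n}$ in our exponent.

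There is also a geometrical requirement: the run must keep away from its own future, otherwise (1.2) takes a shortcut. This needs room, and it lowers the exponent in dimensions 2 and 3 only.

### 1.2. Content of the paper

We write $A\lesssim B$ when $A\leqslant CB$ with $C$ depending on $n$ only, and $A\asymp B$ when $A\lesssim B\lesssim A$. Call $L_n(N)$ the largest number of moves of (1.2), over all $F$, $b$, $r$, $y_0\in F$ and all ways of breaking ties.

**Theorem 1.1.** *For each fixed $n$ we have $L_n(N)\asymp N^{\alpha_n}$, where*

$$\alpha_1=1\,,\qquad\alpha_2=\tfrac43\,,\qquad\alpha_3=\tfrac53\,,\qquad\alpha_n=2-2^{1-n}\quad\text{for }n\geqslant4\,.$$

*The instances giving the lower bound do so however ties are broken.*

The upper bound is proved in §2 and the lower bound in §3. As in [6, §2], no structure is imposed on $F$ here. In §4 we show that nearly quadratic runs also occur in ordinary integer linear programs.

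**Theorem 1.2.** *Let either*

*(i) $n=4$ and $\beta=4/3$, or*

*(ii) $n\geqslant6l+1$ and $\beta=2-4/(2^l+1)$, for an integer $l\geqslant2$.*

*For every large $N$ there is an instance with $F=\{x\in\mathbb Z^n:Ax\geqslant c\}\subset\{0,\dots,N\}^n$ on which (1.2) makes $\gtrsim N^\beta$ moves, however ties are broken. The system has $O(n)$ inequalities, and all data are integers of absolute value $\lesssim N^3$.*

Let us place these results among earlier ones.

– For convex problems, the rate of the proximal algorithm is well understood [8, 11]. Moreover, a bounded proximal sequence has a length $\lesssim$ its diameter [5]. If this property survived in (1.1), it would give $O(N)$ moves. Theorem 1.1 shows that it fails already in the plane.

– Without convexity, the standard estimates come from summing the decreases of the objective; see [6, Theorem 1.7], and [1] for difference-of-convex algorithms. Here they give the bound $nN^2$ of (1.3) below, and we know of no better earlier bound. Its order is right for *nonlinear* objectives when $n\geqslant3$ (Remark 3.6), so an improvement has to use linearity.

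– In integer programming, the closest method is geometric scaling [10, 9, 7], which accepts an augmentation when its gain exceeds a penalty of $\ell_1$ type. For $N=1$ our penalty is the $\ell_1$-distance, and the triangle inequality shows, as in [7, Lemma 6.1], that $y_1$ is already a fixed point. Our question thus belongs to general integer variables.

– The closed curves of §3.2 are grid versions of the von Koch construction. They are in the spirit of Whitney's example [12] and of Assouad's embeddings of snowflaked intervals [3], and we claim no novelty for them. See [2] for the obstruction to such curves in the plane.

None of these results is needed in our proofs.

### 1.3. General Properties of a Run

Our upper bounds rest on three inequalities.

**Lemma 1.3.** *Let $y_0,\dots,y_{M+1}$ be the distinct iterates of a run, and set $d_k:=y_{k+1}-y_k$. Then*

*(i) $h(d_k)\geqslant\|d_k\|^2\geqslant1$;*

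*(ii) $h(y_l-y_{k+1})\leqslant\|y_l-y_k\|^2-\|d_k\|^2$ for $k<l$;*

*(iii) $h(d_k)\leqslant\|d_k\|^2+2\|d_{k-1}\|\,\|d_k\|$ for $k\geqslant1$.*

*Proof.* By (1.2), $h(x)-\|x-y_k\|^2\leqslant h(y_{k+1})-\|d_k\|^2$ for all $x\in F$. The choices $x=y_k$ and $x=y_l$ give (i) and (ii). For (iii), apply (ii) to the indices $k-1$, $k+1$ and expand the square. □

With $R:=\operatorname{diam}F\leqslant\sqrt n\,N$, we deduce from (i) and (ii) that

$$M\leqslant\sum_{k=1}^Mh(d_k)\leqslant R^2-1\,,\tag{1.3}$$

so there are at most $nN^2$ moves. This argument does not need $h$ to be linear.

For lower bounds we use the following vocabulary. A *chain* for $h$ is a sequence $(x_i)$ of integer points such that

$$h(x_{i+1}-x_i)>\|x_{i+1}-x_i\|^2\quad\text{for all }i\,.$$

A pair of indices $i<i'$ is *admissible* if $h(x_{i'}-x_i)\geqslant\|x_{i'}-x_i\|^2$. It *covers* $k$ if $i\leqslant k<i'$. An index $k$ is a *gate* if $(k,k+1)$ is the only admissible pair covering it.

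**Lemma 1.4.** *Let $F$ be a finite chain and start (1.2) at its first point. However ties are broken, each move is an admissible pair and the run ends at the last point. In particular, there are at least as many moves as gates.*

*Proof.* Height increases along the chain, so each move goes forward and is admissible by Lemma 1.3 (i). At a point other than the last, the successor is strictly better in (1.2) than the point itself, so the algorithm does not stop. Hence every index but the last is covered by a move, and a move covering a gate covers no other index. □

For $n=1$ the iterates are monotone, so $L_1(N)\leqslant N$. With $h(x)=\frac32x$, the indices $0,\dots,N-1$ of the chain $0,1,\dots,N$ are all gates. Thus $L_1(N)=N$, and we assume $n\geqslant2$ from now on.

## 2. Upper Bounds

We keep the notation of Lemma 1.3 and assume $M\geqslant1$. The first move is set aside, and the word *step* refers to $d_1,\dots,d_M$. We will prove that $M\lesssim R^{\alpha_n}$.

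### 2.1. Sorting the Steps

Start from $V_0:=\{0\}$. As long as some step lies outside $V_{j-1}$, let $v_j$ be such a step of smallest height, and set $V_j:=V_{j-1}+\mathbb Rv_j$. The process ends with some $V_m$, $m\leqslant n$. The steps in $V_j\backslash V_{j-1}$ form *class $j$*. Define

$$\sigma_j:=\sqrt{h(v_j)}\,,\qquad\sigma_{m+1}:=R\,,\qquad\rho_j:=\text{norm of the restriction of }h\text{ to }V_j\,.$$

Every step outside $V_{j-1}$ has height at least $\sigma_j^2$. From Lemma 1.3 (i) and (1.3),

$$1\leqslant\sigma_1\leqslant\dots\leqslant\sigma_{m+1}\qquad\text{and}\qquad\|v_j\|\leqslant\sigma_j\leqslant\rho_j\,.$$

Let $D_j$ be the $j$-dimensional volume of the parallelepiped spanned by $v_1,\dots,v_j$. Its square is a positive integer, so $1\leqslant D_j\leqslant\sigma_j^{\,j}$. Finally set

$$E_j:=\rho_jD_j\,,\qquad\kappa_j:=\min\{1,\rho_j/\sigma_{j+1}\}\,,\qquad K_j:=\kappa_j\kappa_{j+1}\cdots\kappa_m\,,$$

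and note that

$$E_j/\kappa_j=D_j\max\{\rho_j,\sigma_{j+1}\}\geqslant\sigma_{j+1}\,.\tag{2.1}$$

The next lemma limits the growth of the slope from one subspace to the next.

**Lemma 2.1.** *The following inequalities hold.*

*(i) $E_{j+1}\leqslant3\sigma_{j+1}E_j/\kappa_j$ for $1\leqslant j<m$.*

*(ii) $E_j\leqslant3^{j-1}\sigma_j^{\,j+1}$ for $1\leqslant j\leqslant m$.*

*(iii) $R^{2^{j-m}}\leqslant3E_j/K_j$ for $1\leqslant j\leqslant m$.*

*Proof.* (i) Write $v_{j+1}=v'+\delta\nu$, where $v'\in V_j$, $\nu$ is a unit vector orthogonal to $V_j$, and $\delta=D_{j+1}/D_j$. Both $\delta$ and $\|v'\|$ are at most $\sigma_{j+1}$, hence $\delta|h(\nu)|\leqslant\sigma_{j+1}^2+\rho_j\sigma_{j+1}$. Since $\rho_{j+1}\leqslant\rho_j+|h(\nu)|$, we obtain

$$\delta\rho_{j+1}\leqslant3\sigma_{j+1}\max\{\rho_j,\sigma_{j+1}\}\,.$$

Multiply by $D_j$ and use (2.1).

(ii) We have $E_1=\sigma_1^2$. If (ii) holds for $j$, then $E_j/\kappa_j=\max\{E_j,D_j\sigma_{j+1}\}\leqslant3^{j-1}\sigma_{j+1}^{\,j+1}$, and (i) gives (ii) for $j+1$.

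(iii) For $j=m$ this follows from (2.1). If it holds for $j+1$, then

$$\begin{aligned}R^{2^{j+1-m}}&\leqslant3E_{j+1}/K_{j+1}\\&\leqslant9(E_j/\kappa_j)^2/K_{j+1}&&[\text{(i) and (2.1)}]\\&\leqslant(3E_j/K_j)^2\,.&&[K_{j+1}\leqslant1]\end{aligned}$$

Take square roots. □

Call $M_j$ the number of steps of class $j$, and $\Lambda_j$ their total length. Call $H_j$ the total height of all the steps lying in $V_j$. A step $d$ of class $j$ has $h(d)\geqslant\sigma_j^2$ and $\|d\|\leqslant\sqrt{h(d)}\leqslant h(d)/\sigma_j$. Therefore

$$M_j\leqslant H_j/\sigma_j^2\,,\qquad\Lambda_j\leqslant H_j/\sigma_j\,.\tag{2.2}$$

We now show that $K_j$ bounds the share of the available height that can be gained inside $V_j$.

**Lemma 2.2.** *For $j=1,\dots,m$ we have $H_j\lesssim R^2K_j$.*

*Proof.* Set $H_{m+1}:=R^2$, $K_{m+1}:=1$, and argue by downward induction. Because $\kappa_i\geqslant\sigma_i/\sigma_{i+1}$, the ratio $K_i/\sigma_i$ is nonincreasing in $i$.

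The sum of the steps lying in $V_j$ equals $y_{M+1}-y_1$ minus the sum of the other steps. By (2.2) and the induction hypothesis, its norm is at most

$$R+\sum_{i=j+1}^m\Lambda_i\leqslant\sum_{i=j+1}^{m+1}\frac{H_i}{\sigma_i}\lesssim\frac{R^2K_{j+1}}{\sigma_{j+1}}\,.$$

This sum lies in $V_j$ and has height $H_j$. Hence $H_j\lesssim(\rho_j/\sigma_{j+1})R^2K_{j+1}$. We also have $H_j\leqslant H_{j+1}\lesssim R^2K_{j+1}$, and the smaller of these two bounds is $R^2K_j$. □

**Proposition 2.3.** *For $j=1,\dots,m$,*

$$M_j\lesssim\frac{R^2K_j}{\sigma_j^2}\lesssim R^{\,2-2^{j+1-m}/(j+1)}\,.\tag{2.3}$$

*In particular, $M\lesssim R^{2-2^{1-m}}$.*

*Proof.* The first inequality combines (2.2) and Lemma 2.2. By Lemma 2.1 (ii), (iii), we have $K_j\lesssim\sigma_j^{\,j+1}R^{-2^{j-m}}$. Since $K_j\leqslant1$,

$$K_j\leqslant K_j^{2/(j+1)}\lesssim\sigma_j^2\,R^{-2^{j+1-m}/(j+1)}\,,$$

which is the second inequality. To conclude, sum over $j$ and use $2^j\geqslant j+1$. □

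This proves the upper bound of Theorem 1.1 for $n\geqslant4$.

### 2.2. Case of Two or Three Variables

So far, Lemma 1.3 (ii) has served only for the two ends of the run. In low dimension we need it all along.

**Proposition 2.4.** *If $n\in\{2,3\}$, then $M\lesssim R^{\alpha_n}$.*

*Proof.* If $m<n$, Proposition 2.3 suffices, so let $m=n$. Observe that $\alpha_n=2-2^{3-n}/3$. Thus (2.3) gives

$$R^2K_2/\sigma_2^2\lesssim R^{\alpha_n}\,,\qquad M_j\lesssim R^{\alpha_n}\quad\text{for }j\geqslant2\,,\tag{2.4}$$

and only class 1 remains to be counted.

*a) From number to length.* The steps of class 1 are positive multiples of a unit vector $u$ with $h(u)=\rho_1$. By Lemma 1.3 (i), their lengths are at most $\rho_1$. If two successive steps $d_{k-1}$, $d_k$ are of class 1, Lemma 1.3 (iii) gives $\rho_1\leqslant\|d_k\|+2\|d_{k-1}\|$. By summation, there are at most $3\Lambda_1/\rho_1$ such indices $k$. Hence

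$$M_1\leqslant1+\sum_{j\geqslant2}M_j+3\Lambda_1/\rho_1\,,$$

and it is enough to prove $\Lambda_1/\rho_1\lesssim R^{\alpha_n}$.

By Lemma 2.2 and $\kappa_1\leqslant\rho_1/\sigma_2$,

$$\Lambda_1=H_1/\rho_1\lesssim R^2K_2/\sigma_2\,.\tag{2.5}$$

If $\sigma_2\leqslant4\rho_1$, we conclude from (2.4). We therefore assume $\sigma_2>4\rho_1$, which has two consequences. First, for $j\geqslant2$, the norm of $h$ on $V_j\cap u^\perp$ is $(\rho_j^2-\rho_1^2)^{1/2}\geqslant\rho_j/2$. Second, Lemma 2.1 (i) and (2.1) give

$$E_2\leqslant3\sigma_2^2D_1\leqslant3\sigma_2^2\rho_1\,.\tag{2.6}$$

*b) Crossings.* Take a hyperplane orthogonal to $u$ and containing no iterate. Suppose that it meets the segments $[y_k,y_{k+1}]$ and $[y_l,y_{l+1}]$ of two steps of class 1, with $k<l$. Let $z\in u^\perp$ be the second crossing point minus the first. Then

$$z=\theta u+d_{k+1}+\dots+d_{l-1}\quad\text{with }0<\theta\leqslant2\rho_1\,.$$

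Since $z\perp u$, one of these intermediate steps lies outside $V_1$. So $h(z)\geqslant\sigma_2^2>16\rho_1^2$, and in particular $z\neq0$. Besides, $y_l-y_k=z+\theta'u$ with $|\theta'|\leqslant\rho_1$. Lemma 1.3 (ii) then gives

$$h(z)\leqslant h(y_l-y_{k+1})+2\rho_1^2\leqslant\|z\|^2+3\rho_1^2\,.$$

Altogether,

$$0<h(z)\leqslant2\|z\|^2\,.\tag{2.7}$$

If $z\in V_2$, then $z$ spans the line $V_2\cap u^\perp$ and $h(z)\geqslant\rho_2\|z\|/2$. If $z\notin V_2$, some intermediate step is of class 3 and $h(z)\geqslant\sigma_3^2$. By (2.7),

$$\|z\|\geqslant\rho_2/4\ \text{ if }z\in V_2\,,\qquad\|z\|\geqslant\sigma_3/2\ \text{ otherwise}\,.\tag{2.8}$$

Now $\Lambda_1$ is the integral in $t$ of the number of crossings in the hyperplane $u^\top x=t$, and $t$ ranges over an interval of length at most $R$. To bound this number, set $\rho:=\min\{\rho_n,R\}=\kappa_nR$.

*c) The case $n=2$.* By (2.8), a line contains at most $1+4R/\rho_2\leqslant5R/\rho$ crossings, so $\Lambda_1\lesssim R^2/\rho$. Multiply by the square of (2.5), then use $\rho\leqslant E_2$ and (2.6):

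$$\Lambda_1^3\lesssim\frac{R^2}{\rho}\Big(\frac{R\rho}{\sigma_2}\Big)^2=\frac{R^4\rho}{\sigma_2^2}\leqslant3R^4\rho_1\,.$$

Since $\rho_1\geqslant1$, this gives $\Lambda_1/\rho_1\lesssim R^{4/3}$.

*d) The case $n=3$.* Set $\mu:=\min\{\rho_2,\sigma_3\}=\kappa_2\sigma_3$, and note that $\mu\leqslant\sigma_3\leqslant\rho$. By (2.8), the crossings in a given plane are at least $\mu/4$ apart. Cover them by $\lesssim(R/\rho)^2$ discs of diameter $\rho/8$.

Let $w$ be the unit vector of $u^\perp$ maximizing $h$. For two crossings in the same disc, (2.7) gives

$$\tfrac12\rho_3|w^\top z|\leqslant h(z)\leqslant2\|z\|^2\leqslant\tfrac14\rho_3\|z\|\,.$$

The component of $z$ orthogonal to $w$ therefore has length at least $\|z\|/2\geqslant\mu/8$. Projecting along $w$, we see that a disc contains at most $1+\rho/\mu\leqslant2\rho/\mu$ crossings. It follows that $\Lambda_1\lesssim R^3/(\rho\mu)$, and

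$$\begin{aligned}\Lambda_1^3&\lesssim\frac{R^3}{\rho\kappa_2\sigma_3}\Big(\frac{R\rho\kappa_2}{\sigma_2}\Big)^2=\frac{R^5\rho\kappa_2}{\sigma_3\sigma_2^2}&&[\text{(2.5)}]\\&\leqslant3R^5E_2/\sigma_2^2&&[\rho\leqslant E_3\text{ and Lemma 2.1 (i)}]\\&\leqslant9R^5\rho_1\,.&&[\text{(2.6)}]\end{aligned}$$

Thus $\Lambda_1/\rho_1\lesssim R^{5/3}$. □

## 3. Lower Bounds

We build chains with many gates by induction on the dimension. To make the induction work, we ask them to be periodic.

**Definition 3.1.** A *staircase* in $\mathbb Z^j$ with parameters $(T,W,G)$ is a chain $(x_i)_{i\in\mathbb Z}$ for some linear form $h$, such that $x_0=0$ and:

(a) the last coordinate of $x_i$ is nondecreasing in $i$, and the vector of its other coordinates has norm at most $W$;

(b) $T\geqslant2$ is an integer, $\|h\|\leqslant T$, and there is $p\geqslant1$ with $x_{i+p}=x_i+Te_j$ for all $i$;

(c) at least $G$ of the indices $0,\dots,p-1$ are gates. □

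Keeping $\lfloor N/T\rfloor$ periods and translating them into the box, we obtain from Lemma 1.4

$$L_j(N)\geqslant G\lfloor N/T\rfloor\quad\text{whenever }N\geqslant2W\,.\tag{3.1}$$

### 3.1. A Planar Example

**Lemma 3.2.** *For every integer $s\geqslant2$, there is a staircase in $\mathbb Z^2$ with $T=24s^2$, $W=24s^3$ and $G=8s^3$.*

*Proof.* Take $h(\xi,\eta):=\frac32\xi+3s^2\eta$, so that $\|h\|\leqslant4s^2$. One period consists of a *row* of $sT$ steps $(1,0)$, followed by a *return* of $T$ steps $(-s,1)$. This is a chain because $\frac32>1$ and $3s^2-\frac32s>s^2+1$. Properties (a) and (b) are clear.

Consider $\psi(\xi,\eta):=\xi/s+\eta$. Along a row, $\psi$ increases from one multiple of $T$ to the next; along a return, it is constant. The two points of an admissible pair are at distance at most $\|h\|$, so their values of $\psi$ differ by at most $6s^2=T/4$.

If such a pair covers a step in the middle third of a row, both its points must therefore lie in that row. Their difference is then $(t,0)$ with $\frac32t\geqslant t^2$, which forces $t=1$. This gives $sT/3=8s^3$ gates per period. □

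With $N=48s^3$, (3.1) already yields $16s^4\asymp N^{4/3}$ moves.

### 3.2. Some Technical Results on Closed Curves

A *loop* in $\mathbb Z^j$ is a simple closed polygon made of $P$ unit edges of the grid. We parametrize it by arclength, as a $P$-periodic map $\gamma$ with $\gamma(0)=0$. Its *radius* is $\Delta:=\max\|\gamma\|$. Its *crowding* is the smallest $\lambda$ such that

$$\|\gamma(t+\tau)-\gamma(t)\|^2\geqslant\tau/\lambda\quad\text{for all }t\text{ and all }\tau\in[1/9,P/2]\,.\tag{3.2}$$

For the same values of $\tau$, every loop satisfies

$$\|\gamma(t+\tau)-\gamma(t)\|\geqslant\min\{\tau/\sqrt2,1\}\geqslant1/13\,.\tag{3.3}$$

Indeed, the distance is at least $\tau/\sqrt2$ for points on equal or adjacent edges, and at least 1 for points on disjoint edges.

We need long loops with small radius and small crowding. Let $a$ be a positive multiple of 8. A *pattern* of size $a$ and length $\ell$ is a simple grid path of $\ell$ edges from $0$ to $ae_1$, contained in the union of the segment $[0,ae_1]$ and the box $[a/4,3a/4]\times[0,a/8]^{j-1}$.

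**Lemma 3.3.** *Suppose that $\mathbb Z^j$, $j\in\{2,3\}$, contains a pattern of size $a$ and length $\ell$. Then, for every integer $q\geqslant0$, it contains a loop with*

$$P=4\ell^q\,,\qquad\Delta\leqslant3a^q\,,\qquad\lambda\leqslant338+8\ell\max\{1,\ell/a^2\}^q\,.$$

*Proof.* To *refine* a loop, dilate it by $a$ and replace each dilated edge by a copy of the pattern, placed by an isometry of the grid.

The result is again a loop. Indeed, a point in the box attached to a dilated edge has exactly one coordinate at distance at least $a/4$ from $a\mathbb Z$, the others being within $a/8$ of $a\mathbb Z$. Such a point determines the edge, and lies on no other dilated edge. Distinct copies thus meet only at common endpoints.

Refine the unit square $q$ times, so that $P=4\ell^q$. For $i\leqslant q$, the final loop splits into arcs of length $\ell^i$, each descending from one edge through the last $i$ refinements. In the sup-norm, such an arc stays within $(a+\dots+a^i)/8\leqslant a^i/4$ of that edge dilated by $a^i$. For $i=q$ this gives $\Delta\leqslant3a^q$. For any $i$, it shows that two arcs which are neither equal nor adjacent are at distance at least $a^i/2$.

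It remains to bound the ratio $\tau/\|\gamma(t+\tau)-\gamma(t)\|^2$. If $1/9\leqslant\tau\leqslant2$, it is at most 338 by (3.3). If $2<\tau\leqslant P/2$, choose $0\leqslant i<q$ with $2\ell^i<\tau\leqslant2\ell^{i+1}$. The two points lie in arcs of length $\ell^i$ which are neither equal nor adjacent, so the ratio is at most $8\ell(\ell/a^2)^i$. □

**Corollary 3.4.** *Let $s=16^q$ for an integer $q\geqslant1$, and let $X\geqslant1$. With absolute implied constants, there are loops*

*(A) in $\mathbb Z^2$, with $P\asymp s^3$, $\Delta\lesssim s^{3/2}$, $\lambda\lesssim s$;*

*(B) in $\mathbb Z^3$, with $P\asymp s^{15/2}$, $\Delta\lesssim s^{7/2}$, $\lambda\lesssim s^{1/2}$;*

*(C) in $\mathbb Z^3$, hence in $\mathbb Z^j$ for all $j\geqslant3$, with $P\asymp X^2$, $\Delta\lesssim X$, $\lambda\lesssim1$.*

*Proof.* Raising a *tooth* of depth $t$ on an edge means translating the edge by $t$ in a perpendicular direction and joining it to its former endpoints. This adds $2t$ to the length.

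On the segment $[0,ae_1]$, raise teeth of depth $a/8$ in the direction $e_2$, on the $a/4$ edges starting at the abscissas $a/4,\,a/4+2,\dots,3a/4-2$. We obtain a planar pattern of length $a+a^2/16$. Taking $a=8\sqrt s$ and three refinements gives (A).

Now let $a=2^{14}$. The part of the planar pattern inside the box contains $a^2/32$ pairwise disjoint edges. Teeth of depths at most $a/8$, raised on these edges in the direction $e_3$, can add any even length up to $a^3/128=128a^2$. Hence $\mathbb Z^3$ contains patterns of lengths $4a^2=2^{30}$ and $a^2$. The former gives (B) after $q$ refinements. The latter gives (C) after $\lceil\log_aX\rceil$ refinements. □

### 3.3. Adding a Variable

We now place pieces of a staircase along a dilated loop. A new variable, increasing slowly, pays for the travel from one piece to the next.

**Proposition 3.5.** *Let $\mathbb Z^j$ contain a staircase with parameters $(T,W,G)$ and a loop with parameters $(P,\Delta,\lambda)$. Let $S$ be a multiple of $9T$ such that*

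$$S\geqslant52W\,,\qquad S>28\lambda T\,,\qquad SP\geqslant24T^3\,.\tag{3.4}$$

*Then $\mathbb Z^{j+1}$ contains a staircase whose parameters satisfy*

$$\frac{2SP}{3T}\leqslant T'\leqslant\frac{SP}{T}\,,\qquad W'=S\Delta+W\,,\qquad G'=\frac{GSP}{18jT}\,.$$

*Proof.* *a) Construction.* After a signed permutation of the coordinates of the loop, we may assume that at least $P/(2j)$ of its edges are traversed in the direction $+e_j$. Set $\Gamma(t):=S\gamma(t/S)$. Each traversal of an edge by $\Gamma$ takes a time interval of length $S$. When the direction is $+e_j$, the middle third of this interval is called a *window*.

Let $\zeta$ be the continuous function with $\zeta(0)=0$ whose slope is 0 in the windows and $1/T$ elsewhere. Windows occupy at most one third of any interval of length $S$. Therefore

$$0\leqslant\zeta(t+\tau)-\zeta(t)\leqslant\frac\tau T\ \text{ for }\tau\geqslant0\,,\qquad\zeta(t+\tau)-\zeta(t)\geqslant\frac\tau{3T}\ \text{ for }\tau\geqslant S\,.\tag{3.5}$$

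We define the new sequence, attaching a *time* to each of its points.

– Between windows, it runs through the points $(\Gamma(t),\zeta(t))$ with $t\in T\mathbb Z$. Such a point has time $t$.

– In a window $[t_0,t_0+S/3]$, it runs through the points $(\Gamma(t_0)+x_i,\zeta(t_0))$ with $0\leqslant i\leqslant pS/(3T)$. Such a point has time $t_0+e_j^\top x_i$.

The two descriptions agree at the ends of the windows. All the points are integer, time is nondecreasing along the sequence, and a point of time $t$ has the form

$$(\Gamma(t)+w,\zeta(t))\quad\text{with }\|w\|\leqslant W\,.\tag{3.6}$$

Take $h'(x,\eta):=h(x)+3T^2\eta$. A step within a window is a step of the old chain. Any other step is of the form $(\pm Te_i,1)$, and its height is at least $2T^2>T^2+1$. So we have a chain for $h'$.

This chain is periodic with $T'=\zeta(SP)$, which lies in the stated range. By (3.4), $T'\geqslant16T^2\geqslant\|h'\|$. Together with (3.6), this establishes (a) and (b) of Definition 3.1.

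*b) There is no long shortcut.* Consider an admissible pair, with times $t$ and $t+\tau$ and difference $(z,\eta)$. We claim that $\tau<S/9$.

Admissibility implies $\|z\|^2+\eta^2\leqslant T\|z\|+3T^2\eta$, hence

$$\|z\|^2+2\eta^2\leqslant T^2+6T^2\eta\,.\tag{3.7}$$

This forces $\eta\leqslant4T^2$. By (3.5) and (3.4), $\tau\leqslant\max\{S,12T^3\}\leqslant SP/2$.

Suppose that $\tau\geqslant S/9$. Then (3.2) and (3.3) apply to $\tau/S$. The latter gives $\|\Gamma(t+\tau)-\Gamma(t)\|\geqslant S/13\geqslant4W$, and consequently

$$\begin{aligned}\|z\|^2&\geqslant\tfrac14\|\Gamma(t+\tau)-\Gamma(t)\|^2&&[\text{(3.6)}]\\&\geqslant S\tau/(4\lambda)&&[\text{(3.2)}]\\&>7T\tau&&[\text{(3.4)}]\\&\geqslant T^2+6T^2\eta\,.&&[\tau\geqslant T\text{ and (3.5)}]\end{aligned}$$

This contradicts (3.7) and proves the claim.

*c) Gates.* A window $[t_0,t_0+S/3]$ carries $S/(3T)$ periods of the old staircase. Take an old gate in the middle third of these periods. Both ends of the corresponding step have their times in $[t_0+S/9,\,t_0+2S/9]$.

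By b), an admissible pair covering this step has both its times in the interior of the window. It is thus an admissible pair of the old staircase, and so reduces to the step itself. Each window therefore contains at least $GS/(9T)$ gates, and each new period contains at least $P/(2j)$ windows. □

### 3.4. End of the Proof of Theorem 1.1

Set $\omega_2:=3$, $\omega_3:=9/2$, and $\omega_j:=2^{j-1}$ for $j\geqslant4$. Let $s=16^q$ with $q\geqslant1$. We claim that, for $j=2,\dots,n$, there is a staircase in $\mathbb Z^j$ with

$$T\asymp s^{2^{j-1}}\,,\qquad W\lesssim s^{\omega_j}\,,\qquad G\gtrsim T^2/s\,.\tag{3.8}$$

For $j=2$ this is Lemma 3.2. To pass from $j$ to $j+1$, take the loop of Corollary 3.4 indicated in Table 3.1.

| $j$ | $T\asymp$ | $W\lesssim$ | loop | $P\asymp$ | $\Delta\lesssim$ | $\lambda\lesssim$ |
|---|---|---|---|---|---|---|
| $2$ | $s^2$ | $s^3$ | (A) | $s^3$ | $s^{3/2}$ | $s$ |
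| $3$ | $s^4$ | $s^{9/2}$ | (B) | $s^{15/2}$ | $s^{7/2}$ | $s^{1/2}$ |
| $\geqslant4$ | $s^{2^{j-1}}$ | $T$ | (C), $X=T$ | $T^2$ | $T$ | $1$ |

**Table 3.1.** Data for the passage from $\mathbb Z^j$ to $\mathbb Z^{j+1}$.

In each row, $T$, $W$ and $\lambda T$ are $\lesssim s^{\omega_j}$, while $T^3/P\asymp s^{\omega_j}$. So (3.4) can be satisfied by a multiple $S$ of $9T$ with $S\asymp s^{\omega_j}$, and then $SP\asymp T^3$. Proposition 3.5 yields

$$T'\asymp T^2\,,\qquad W'\lesssim s^{\omega_j}\Delta\lesssim s^{\omega_{j+1}}\,,\qquad G'\asymp GT^2\gtrsim T'^2/s\,,$$

which proves the claim.

Choose $C$, depending on $n$ only, so that $T$ and $2W$ are at most $Cs^{\omega_n}$ for the staircase in $\mathbb Z^n$. Given a large $N$, take the largest $s=16^q$ with $Cs^{\omega_n}\leqslant N$. Then $s\asymp N^{1/\omega_n}$, and (3.1) gives

$$L_n(N)\gtrsim NT/s\asymp N^{1+(2^{n-1}-1)/\omega_n}=N^{\alpha_n}\,.$$

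The remaining values of $N$ are bounded, and the one-dimensional chain of §1.3 takes care of them. With Propositions 2.3 and 2.4, Theorem 1.1 is proved. □

*Remark 3.6.* If the objective is an arbitrary function $g$, the order $N^2$ in (1.3) is attained as soon as $n\geqslant3$. Take a loop (C), an integer $S$ with $2\lambda<S\lesssim1$, and $\Gamma(t):=S\gamma(t/S)$. On the points $\Gamma(k)$, $0\leqslant k\leqslant SP/2$, set $g(\Gamma(k)):=-\frac32rk$.

As in Lemma 1.4, the run goes from the first point to the last. By (3.2), each move increases $k$ by less than $S/9$. We thus have $\gtrsim X^2$ moves in a box of side $\lesssim X$. This is a discrete form of Whitney's example [12]. □

## 4. Case of Integer Linear Programs

We now require $F$ to consist of all the integer points of a polyhedron with few facets. Extra variables make this possible, provided that they change slowly along the chain.

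### 4.1. An Example with Four Variables

Let $s\geqslant2$, and take $T=24s^2$ and $h(\xi,\eta)$ as in Lemma 3.2; with $r=2$, the vector $b$ is integer. Consider the integer solutions $(\xi,\eta,i,\varepsilon)$ of

$$\begin{gathered}sT\varepsilon\leqslant\xi+s(\eta-iT)\leqslant sT\,,\qquad\varepsilon\leqslant\eta-iT\leqslant(T-1)\varepsilon\,,\\0\leqslant\varepsilon\leqslant1\,,\qquad0\leqslant i\leqslant s-1\,.\end{gathered}$$

For $\varepsilon=0$, the point $(\xi,\eta)$ describes row number $i$ of the planar staircase. For $\varepsilon=1$, it describes the interior points of the following return.

The variables $i$ and $\varepsilon$ change only during return steps, and by at most 1. Since $3s^2-\frac32s>s^2+3$, we still have a chain. The new variables do not affect heights and can only increase distances, so all gates survive. We obtain at least $8s^4$ moves in a box of side $24s^3$, which proves case (i) of Theorem 1.2. □

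### 4.2. The Odometer

We turn to case (ii). Superfluous variables can be fixed to 0, so let $n=6l+1$. For an integer $s\geqslant4l$, set

$$a_i:=s^{2^i}\,,\qquad w_i:=a_i/s\,,\qquad K:=w_{l+1}\,,\qquad\Theta:=257\,l^2\,,\qquad S:=\Theta sa_l\,.$$

Since $w_0=1$ and $w_{i+1}=a_iw_i$, every $k\in\{0,\dots,K-1\}$ has a unique expansion

$$k=\sum_{i=0}^lw_i\xi_i\,,\quad\text{with integer digits }0\leqslant\xi_i\leqslant a_i-1\,.\tag{4.1}$$

With the digits alone, the algorithm would increase the leading one directly. To prevent this we add $l$ points, turning around a square at different speeds.

Let $\Gamma$ be the $4S$-periodic arclength parametrization of the boundary of $[0,S]^2$, with $\Gamma(0)=0$. For $i=0,\dots,l-1$, set $R_i:=a_l/a_{l-i}$ and $p_i:=\Gamma(\lfloor k/R_i\rfloor)$, and write

$$\lfloor k/R_i\rfloor=S(4\nu_i+2\varepsilon_i+\varepsilon_i')+t_i\,,\qquad\nu_i\in\mathbb Z\,,\quad\varepsilon_i,\varepsilon_i'\in\{0,1\}\,,\quad0\leqslant t_i<S\,.$$

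Call $x(k)$ the vector made of the $l+1$ digits and of the $l$ blocks $(p_i,\nu_i,\varepsilon_i,\varepsilon_i')$. It lies in $\{0,\dots,S\}^{6l+1}$, because $K\leqslant S^2$. We take $F:=\{x(0),\dots,x(K-1)\}$.

**Lemma 4.1.** *The set $F$ has the following properties.*

*(i) It is the set of integer solutions of $O(l)$ linear inequalities, with integer data of absolute value $\lesssim S^3$.*

*(ii) If $\delta:=k'-k\geqslant\Theta s$, then $\|x(k')-x(k)\|^2\geqslant\Theta s\delta/16$.*

*Proof.* (i) Impose the bounds (4.1) on the digits, the bounds $[0,1]$ on $\varepsilon_i,\varepsilon_i'$, and the bounds $[0,S]$ on the other variables. Regard $k$ as a linear function of the digits.

Each of the four values of $(\varepsilon_i,\varepsilon_i')$ designates a side of the square. For that value, we require $p_i$ to lie on that side, at a distance $t\in[0,S-1]$ from its initial corner. Here $t$ is an affine function of $p_i$. We also require

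$$0\leqslant k-R_i\big[S(4\nu_i+2\varepsilon_i+\varepsilon_i')+t\big]\leqslant R_i-1\,.$$

Given $k$, these conditions single out exactly the block defined above.

To make each conditional inequality unconditional, relax it by a large constant times the Hamming distance from $(\varepsilon_i,\varepsilon_i')$ to the value in question. This distance is an affine function of $(\varepsilon_i,\varepsilon_i')$, and a constant $\lesssim S^3$ suffices.

(ii) We have $SR_{l-1}=\Theta K>\delta$, so there is a smallest $i$ with $\delta\leqslant SR_i$. Then $\delta\geqslant\Theta sR_i^2$. For $i=0$ this is our assumption, since $R_0=1$. For $i\geqslant1$ it follows from $\delta>SR_{i-1}$ and $R_i^2=a_lR_{i-1}$.

Between $k$ and $k'$, the point $p_i$ therefore travels an arc of length between $\delta/(2R_i)$ and $2S$. On a square, a chord is at least half of the shorter arc joining its ends. Hence

$$\|x(k')-x(k)\|^2\geqslant\delta^2/(16R_i^2)\geqslant\Theta s\delta/16\,.\qquad□$$

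*Proof of Theorem 1.2 (ii).* Take $r=1$ and $h(x):=\sum_{i=0}^l(5l+2+is)w_i\xi_i$, so that

$$h(x(k))=(5l+2)k+s\sum_{i=1}^lw_i\lfloor k/w_i\rfloor\,.\tag{4.2}$$

We first check that $F$ is a chain. When $k$ becomes $k+1$, let $j\leqslant l$ be the largest index such that $w_j$ divides $k+1$. The digits $\xi_0,\dots,\xi_{j-1}$ are reset, $\xi_j$ increases by 1, and each of the $5l$ block variables changes by at most 1. Since $a_i^2=a_{i+1}$, the squared length of the step is at most $5l+1+\sum_{i=1}^ja_i$. By (4.2), its height is $5l+2+\sum_{i=1}^ja_i$, which is larger.

Call an index *good* if its distance to $w_i\mathbb Z$ is at least $w_i/(8l)$ for each $i=1,\dots,l$. A given $i$ excludes a proportion of at most $1/(4l)+1/w_i\leqslant1/(2l)$ of the indices. So at least $K/2$ indices are good.

Let $(k,k')$ be an admissible pair covering a good index, and set $\delta:=k'-k$. For $i\geqslant1$, the quantity $w_i(\lfloor k'/w_i\rfloor-\lfloor k/w_i\rfloor)$ vanishes unless $(k,k']$ contains a multiple of $w_i$. In that case $\delta\geqslant w_i/(8l)$, and the quantity is at most $\delta+w_i\leqslant(8l+1)\delta$. Thus (4.2) gives

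$$\|x(k')-x(k)\|^2\leqslant h(x(k')-x(k))\leqslant(5l+2)\delta+l(8l+1)s\delta\leqslant16\,l^2s\delta<\Theta s\delta/16\,.$$

By Lemma 4.1 (ii), $\delta<\Theta s$.

Each move therefore covers fewer than $\Theta s$ good indices. By Lemma 1.4, the number of moves from $x(0)$ is at least

$$\frac{K/2-1}{\Theta s}\asymp s^{2^{l+1}-2}\asymp S^{\,2-4/(2^l+1)}\,.$$

To finish, take the largest $s$ for which $S=\Theta s^{2^l+1}\leqslant N$. □

**General Conclusion.** For a linear objective on a subset of $\{0,\dots,N\}^n$, we have found the worst-case order of the number of exact proximal iterations in every fixed dimension. Linearity always saves a power of $N$ over the descent bound, but from $n=4$ on, each further variable halves the saving in the exponent. The constants in our constructions are large, and we have made no attempt to optimize them.

Our analysis concerns the conceptual algorithm of [6]. It does not cover the variant based on Lagrangian relaxation, whose iterates need not be integer. It also leaves a gap for integer linear programs: for $n\geqslant13$, their worst-case exponent lies between $2-2^{2-\lfloor(n-1)/6\rfloor}$ and $2-2^{1-n}$, and its exact value remains open.
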